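# Near-Optimal Constraint Acquisition for Every Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive acquisition systems learn a constraint network by asking a user to classify partial assignments. For a target with $m$ constraints on $n$ variables, MQuAcq needs $O(m(\log n+|\Gamma|))$ queries to find the constraints and $O(|B|)$ queries to prove convergence, where $\Gamma$ is the language and $B$ the bias. We improve the second term. Our first algorithm replaces it, for every bias, by a constant multiple of a lower bound that holds for all algorithms, plus $O(m|B|^{\varepsilon})$, for any fixed $\varepsilon>0$. Our second algorithm runs in polynomial time. For a fixed language with arities between $k\ge2$ and $r$, it converges after $O(m\log n+m^{(r-k)/2}(m+\log n))$ queries, and we prove a matching lower bound for all $k$ and $r$. Both algorithms are deterministic, and neither needs to know $m$.

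## 1 Introduction

Before a constraint solver can be used, someone has to write a model. Interactive constraint acquisition assists with this task. The system holds a set $B$ of candidate constraints, called the bias, and determines the user's network by asking whether certain assignments are acceptable. The main measure of its cost is the number of these queries.

Tsouros and Stergiou [1, Theorem 2] proved that their algorithm MQuAcq finds a target of $m$ constraints with $O(m(\log n+|\Gamma|))$ queries, and proves convergence with $O(|B|)$ queries. For a language of arity $r$, the bias can contain $\Theta(n^r)$ constraints. On sparse targets the second term therefore dominates, and the guarantee is no better than that of testing each candidate separately.

In this paper we determine what can replace this term. Let $\tau_B(m)$ be the worst-case number of positive examples needed to prove convergence for a network of at most $m$ constraints *when the network is known in advance*. Every algorithm needs this many queries. We first present PlanAcq, which keeps the first term of MQuAcq and, for any integer $p\ge1$, replaces the second by

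$$\min\bigl\{\,|B|,\;\; p\,\tau_B(m)+4m\,|B|^{1/p}(1+\ln|B|)^2\,\bigr\}.$$

This holds for arbitrary biases and domains. In particular, for every fixed language, PlanAcq is optimal up to a constant factor and an additive $O(mn^{\varepsilon})$.

PlanAcq solves hard optimization problems to choose its queries, so we then turn to query generation. For a fixed language with arities between $k$ and $r$, we give a polynomial-time algorithm, ScanAcq, that uses

$$O\bigl(m\log n+m^{(r-k)/2}(m+\log n)\bigr)$$

queries in total. This is the best possible bound in terms of the arities. When $m=O(n)$, it lowers the guarantee from $O(n^2)$ to $O(n\log n)$ for binary languages, and from $O(n^3)$ to $O(n^{3/2})$ for ternary ones.

Section 2 reviews related work and Section 3 gives the background. Sections 4 and 5 describe and analyse the two algorithms. Section 6 discusses their optimality and limitations, and Section 7 concludes.

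## 2 Related Work

Partial queries were introduced with QuAcq [2]. MultiAcq [3] and MQuAcq [1] learn several constraints from one negative example, and QuAcq2 [4] handles non-normalized networks. Later systems use the structure of the learned network [5] or grow the set of variables gradually [6]. To our knowledge, all the general worst-case bounds in this line of work retain a term linear in $|B|$. The recent FastCA [7] generates its queries quickly, but asks up to $|B|$ of them.

Bessiere, Carbonnel and Katsirelos [8] studied the complexity as a function of $n$ alone. They bounded it below by the non-redundancy of the language, and above by $O(\log n)$ times its chain length. These two parameters were recently separated [9], and non-redundancy can grow with any rational exponent of at least one [10]. Such bounds do not decrease when the target is sparse.

Our parameter $\tau_B(m)$ is a variant of the teaching dimension [11]. The general conversion from teaching to learning [12] multiplies the extended teaching dimension by a factor nearly logarithmic in the number of concepts. Here that factor is about $m$, whereas PlanAcq loses only the constant $p$.

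If every relation forbids only the all-ones tuple, acquisition amounts to learning a hidden hypergraph. For fixed edge sizes between $k$ and $r$, Angluin and Chen [13] gave an algorithm that succeeds with high probability using $m^{1+(r-k)/2}\,\mathrm{polylog}\,n$ queries, and a lower bound of $\Omega(m^{1+(r-k)/2})$. Abasi, Bshouty and Mazzawi [14] gave a deterministic bound of $O(m^{r/2+3/2}+m\log n)$.

The leading exponent in the bound for ScanAcq thus originates in [13]. Our heavy sets adapt the discovery thresholds of that paper, and our lower bound extends its construction. Variables of high degree are also treated separately in [14]. What is new in Section 5 is the exact order for general relations, attained deterministically and with a proof of convergence.

## 3 Background

### 3.1 Vocabulary and Constraint Networks

We have a set $X$ of $n\ge2$ variables with finite domains, and a language $\Gamma$ of relations of arity at most a constant $r$. The bias $B$ is a nonempty set of constraints, each applying a relation of $\Gamma$ to distinct variables. The *scope* of a constraint is its set of variables. At most $r!\,|\Gamma|$ constraints share a scope.

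An *example* $e$ assigns values to some of the variables, and $e_S$ is its restriction to $S$. A constraint *rejects* $e$ if $e$ assigns its whole scope and violates it. We write $\kappa_C(e)$ for the constraints of a network $C$ that reject $e$. If there are none, $C$ *accepts* $e$. A constraint is *implied* by $C$ if every solution of $C$ satisfies it.

As in [1], the target $C_T\subseteq B$ is *normalized*: it has at most one constraint on each scope.

### 3.2 Interactive Learning

The query $\mathrm{ASK}(e)$ has a positive answer exactly when $C_T$ accepts $e$. An algorithm has *converged* on $C_L\subseteq B$ if $C_L$ agrees with all the answers, and every normalized network in $B$ that agrees with them has the same solutions as $C_L$.

Let $\mathrm{OPT}_B(m)$ be the least worst-case number of queries on targets with at most $m$ constraints, among algorithms that converge on every target. Randomized algorithms are allowed, and are charged their expected number of queries.

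A *rival* of a normalized network $C\subseteq B$ is a constraint of $B$ that is not implied by $C$ and whose scope is not a scope of $C$. Let $\tau(C)$ be the least size of a set of examples, all accepted by $C$, such that every rival rejects one of them. Put

$$\tau_B(m)=\max\{\tau(C): C\subseteq B\text{ normalized},\ |C|\le m\}.$$

**Example 1.** Let the variables share a domain, and let $B$ consist of all constraints $x_i\ne x_j$. The empty network has $\binom n2$ rivals. All of them reject a constant assignment, so $\tau(\emptyset)=1$.

**Proposition 1.** *Any run that converges on a target $C$ receives at least $\tau(C)$ positive answers. Hence $\tau_B(m)\le\mathrm{OPT}_B(m)$.*

*Proof.* Suppose that a rival $c$ rejects none of the positive examples. Then $C\cup\{c\}$ is normalized, agrees with every answer, and has fewer solutions than $C$. So the run has not converged. ∎

We use the function FindScope of [2] (see also [1, Proposition 1]). Given a negative example $e$, it asks $O(\log n)$ queries about restrictions of $e$ and returns the scope $S$ of a target constraint that rejects $e$. After a negative answer it searches only inside the example just rejected, so every negative example it posts contains $e_S$.

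## 4 Acquisition with Planned Queries

The idea of PlanAcq is to compute a shortest proof of convergence for the network learned so far, which we call a *plan*, and to post its examples. The difficulty is that one newly found constraint may reject much of the plan. Replanning after each discovery could then waste a large part of a plan $m$ times.

We avoid this by ordering the examples so that a constraint found late can reject only a small part of what remains. A plan is abandoned only while it has cost little per constraint found.

### 4.1 PlanAcq description

Both of our algorithms maintain a learned network $C_L$, a set $B'$ of remaining candidates, and a family of *settled* sets of variables. Initially $C_L=\emptyset$, $B'=B$, and only the empty set is settled. All queries are made through the following procedure, whose third step is a variant of FindC [2].

**Algorithm 1: Process$(e)$**, for an example $e$ accepted by $C_L$.

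1. If $\mathrm{ASK}(e)$ is positive, remove $\kappa_{B'}(e)$ from $B'$ and return.
2. Let $S$ be the scope returned by FindScope on $e$.
3. For each unsettled $Y\subseteq S$, in order of increasing size:
   - Take as *options* the constraints of $B'$ with scope $Y$, together with "no constraint".
   - While two options disagree on an assignment to $Y$ accepted by $C_L$, ask that assignment and discard the options that contradict the answer.
   - Add a surviving option to $C_L$, choosing "no constraint" if it survives.
   - Remove all constraints with scope $Y$ from $B'$, and mark $Y$ as settled.

A call is *positive* or *negative* according to the answer in step 1.

PlanAcq has an integer parameter $p\ge1$. Set

$$\beta=1+\ln|B|,\qquad K=4\beta^2|B|^{1/p}.$$

Each example $e$ of the plan $P$ carries a weight $\mu(e)$. The *load* $\ell(c)$ of a candidate $c\in B'$ is the total weight of the examples currently in $P$ that $c$ rejects.

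**Algorithm 2: PlanAcq.**

1. Let $U$ be the set of constraints of $B'$ not implied by $C_L$. If $U=\emptyset$, return $C_L$.
2. Let $P$ be a smallest set of examples accepted by $C_L$ such that each member of $U$ rejects one of them. Attach each member of $U$ to one example that it rejects. Let $\mu(e)$ be the fraction of $U$ attached to $e$. Set $i=j=0$.
3. While some $c\in B'$ has positive load:
   - Let the *level* $t$ be the least integer $t\ge1$ for which $H_t=\{c\in B':\ell(c)>2^{-t}\}$ is nonempty.
   - Choose $e\in P$ rejected by the most members of $H_t$, and call Process$(e)$.
   - If the call is positive, remove $e$ from $P$ and increase $j$ by one.
   - If it is negative, increase $i$ by the number of constraints just learned. If now $j\le Ki$, *abandon* the plan and go to step 1. Otherwise, *drop* from $P$ every example rejected by $C_L$.
4. The plan is *completed*. Go to step 1.

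The weights stay fixed throughout a plan.

### 4.2 Analysis

We first establish the properties of Process and of the loads. We then prove correctness and the query bound.

**Lemma 1.** *After every call of Process:*

1. *each target constraint with an unsettled scope belongs to $B'$;*
2. *$C_L$ and $C_T$ accept the same assignments on each settled set;*
3. *$C_L$ is normalized, and each of its scopes is a settled scope of $C_T$;*
4. *$C_L$ agrees with all answers received.*

*A negative call on $e$ asks $O(\log n+|\Gamma|)$ queries and learns a constraint that rejects $e$. There are at most $|C_T|$ negative calls.*

*Proof.* A candidate is removed only if it rejects a positive example or its scope becomes settled. This gives (1).

When $Y$ is treated, all its proper subsets are settled and $C_L$ has no constraint with scope $Y$. So $C_L$ accepts an assignment to $Y$ exactly when $C_T$ accepts all its proper restrictions. On such assignments the answer is determined by the option that the target uses on $Y$. This option is available by (1), and is never discarded. When the loop ends, every survivor agrees with it on these assignments, which gives (2) for $Y$. Constraints added later have scopes not contained in $Y$, so (2) persists. If the target has no constraint with scope $Y$, then none is added, which gives (3).

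By (2) and (3), $C_L$ accepts every positive example. After a negative call it rejects $e_S$, and hence $e$ and all negative examples of FindScope. The queries of step 3 are on sets that are now settled. This gives (4).

Each query in step 3 discards an option, so that step asks at most $2^r r!\,|\Gamma|$ queries. Since $C_L$ accepted $e$ before the call, a new constraint rejects $e$. Finally, $|C_L|\le|C_T|$ by (3). ∎

**Lemma 2.** *Whenever PlanAcq chooses an example and $j\ge1$, every constraint of $B'$ has load less than $4\beta/j$.*

*Proof.* During a plan, $B'$ shrinks and loads do not increase. Hence each $H_t$ shrinks and the level never decreases. At level $t$,

$$\sum_{e\in P}\mu(e)\,|\kappa_{H_t}(e)|=\sum_{c\in H_t}\ell(c)>2^{-t}|H_t|.$$

The weights sum to at most one, so a positive call at level $t$ removes more than a fraction $2^{-t}$ of $H_t$. There are therefore at most $2^t\ln|B|+1\le2^t\beta$ positive calls at that level.

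If the current level is $t$, summing over the levels up to $t$ gives $j<2^{t+1}\beta$. By the choice of $t$, every load is at most $2^{1-t}<4\beta/j$. ∎

**Proposition 2.** *At most $p$ plans are completed.*

*Proof.* Consider the $h$-th constraint learned during a completed plan. The plan was not abandoned at that call, so $j>Kh$. The constraint belonged to $B'$ when the example was chosen, so its load was less than $4\beta/(Kh)$ by Lemma 2.

Every dropped example is rejected by a constraint learned in the call just made. The total weight dropped is thus less than

$$\frac{4\beta}{K}\sum_{h=1}^{|B|}\frac1h\le\frac{4\beta^2}{K}=|B|^{-1/p}.$$

Now let $c\in U$ still belong to $B'$ at the end of the plan, and let $e$ be the example to which it is attached. Since $c$ has load zero, $e$ has left $P$. A positive answer to $e$ would have removed $c$, so $e$ was dropped. Such constraints therefore form less than a fraction $|B|^{-1/p}$ of $U$.

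The set $U$ never gains elements, because $B'$ shrinks and $C_L$ grows. After $p$ completed plans its size is less than one. ∎

**Theorem 1.** *PlanAcq terminates and has converged on the network it returns.*

*Proof.* Every plan makes at least one call of Process, and every call removes a constraint from $B'$. So the algorithm terminates.

At termination, $C_L$ implies every constraint of $B'$. By parts (1) and (2) of Lemma 1, it implies every target constraint. By parts (2) and (3), $C_T$ implies every learned constraint. So the two networks have the same solutions, and $C_L$ agrees with the answers by part (4).

The algorithm is deterministic once ties are broken in a fixed way. Any other normalized network that agrees with the answers would produce the same run, so it also has the same solutions as $C_L$. ∎

**Theorem 2.** *Let $B$ be any bias of bounded arity, let $p\ge1$, and let the target have $m$ constraints. PlanAcq uses $O(m(\log n+|\Gamma|))$ queries in the calls that find constraints. The number of all its other queries is at most*

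$$\min\bigl\{\,|B|,\;\; p\,\tau_B(m)+4m\,|B|^{1/p}(1+\ln|B|)^2\,\bigr\}.$$

*Proof.* The first bound follows from Lemma 1. The other queries are the positive calls. Each removes a candidate, so there are at most $|B|$.

When a plan is built, $C_L$ is normalized and has at most $m$ constraints. The members of $U$ have unsettled scopes, so they are rivals of $C_L$. Hence $|P|\le\tau_B(m)$, and by Proposition 2 the completed plans make at most $p\,\tau_B(m)$ positive calls.

An abandoned plan makes at most $K$ positive calls per constraint that it learns. Together, the abandoned plans make at most $Km$. ∎

**Corollary 1.** *Fix a finite language and $\varepsilon>0$, and let $p=\lceil2r/\varepsilon\rceil$. For every bias $B$ over this language, the total number of queries of PlanAcq is at most*

$$p\,\tau_B(m)+O(mn^\varepsilon)\;\le\;p\,\mathrm{OPT}_B(m)+O(mn^\varepsilon).$$

*Proof.* Apply Theorem 2 with $|B|=O(n^r)$, and then Proposition 1. ∎

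## 5 Query Generation in Polynomial Time

In this section the variables share one domain $D$, and $\Gamma$ is fixed. Its non-unary relations have arities between $k$ and $r$, where $2\le k\le r$. We write $\Delta=r-k$. Constants in the query bounds depend only on $r$ and $|\Gamma|$.

### 5.1 ScanAcq description

For $j\le r$, say that two tuples of $D^j$ have the same *type* if they violate the same constraints among those that $\Gamma$ yields on $j$ variables. Choose one tuple of each type, and let $D'$ be the set of values used. Then $d=|D'|$ is bounded in terms of $r$ and $|\Gamma|$.

An *open probe* is an assignment with values in $D'$ to the scope of some $c\in B'$ that is rejected by $c$ and accepted by $C_L$. The set of open probes only shrinks. If it is empty, then $C_L$ implies every $c\in B'$. Indeed, a solution of $C_L$ violating $c$ would restrict to a tuple whose representative is an open probe.

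A variable is *known* if it occurs in $C_L$, and *fresh* otherwise. ScanAcq works on a set of *items*, defined in three phases.

- **Phase 1** lasts while some open probe has at least two fresh variables. These probes are the items.
- **Phase 2** lasts while some open probe has exactly one fresh variable. The *pattern* of such a probe consists of its restriction to the known variables and the value of its fresh variable. The distinct patterns are the items.
- **Phase 3** lasts while some probe is open. The open probes are the items.

Within each phase the set of items only shrinks. For Phase 2, note that no open probe has two fresh variables any longer. A probe that now has one fresh variable has therefore had the same pattern since the phase began.

A complete assignment *matches* a probe if it extends it. It matches a pattern if it extends the known part and gives the stated value to all fresh variables.

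Let $\mathcal F$ be the family of non-unary scopes of $C_L$. An ordering of $X$ *protects* a set $S$ if every $F\in\mathcal F$ whose last variable lies in $S$ is contained in $S$.

**Algorithm 3: ScanAcq.** Repeat the following while some probe is open, and then return $C_L$.

1. Find a complete assignment $e$ over $D'$ that matches at least a fraction $d^{-r}$ of the items.
2. For each matched item, list its set of known variables.
3. Run the constructions of Lemma 4 below for all $1\le q\le s\le|B|$, applying part (ii) to the sets that qualify. Keep the ordering that protects the most entries of the list.
4. Start with $Y=\emptyset$ and scan the variables in this order. Add $x$ to $Y$ whenever $C_L$ accepts $e_{Y\cup\{x\}}$.
5. Call Process$(e_Y)$.

For step 1, give the variables independent uniform values, except that in Phase 2 all fresh variables share one uniform value. Each item is matched with probability at least $d^{-r}$. The method of conditional expectations [15] then finds $e$ deterministically.

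Like the $\max_B$ heuristic of [1], these steps look for a partial example that violates many candidates. They settle for a guaranteed fraction, which can be found without a solver.

### 5.2 Analysis

**Proposition 3.** *A positive call removes every matched item whose set of known variables is protected.*

*Proof.* Let $S$ be this set. Fresh variables are always kept by the scan. Suppose that some $x\in S$ is refused. Then $x$ is the last variable in the scope of a learned constraint that rejects $e$. This scope lies in $S$, either because it is unary or by protection. But $e_S$ is a restriction of an open probe, so $C_L$ accepts it, a contradiction.

Thus $e_Y$ extends every open probe belonging to the item. A positive answer removes all candidates that reject these probes. ∎

For the next two lemmas, let $s\ge1$ be an integer with $|\mathcal F|\le s^2$. For a nonempty set $J$, let $\deg J$ be the number of members of $\mathcal F$ that properly contain it. Then $\sum_J\deg J\le2^rs^2$. For an integer $q\ge1$, call $J$ *$q$-heavy* if

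$$\sum_{F\in\mathcal F,\ F\supsetneq J}q^{-|F\setminus J|}>2^{-r-1}.$$

A $q$-heavy set is also heavy for all smaller $q$. Since $|F\setminus J|\ge\max(1,k-|J|)$, it satisfies

$$q^{\max(1,\,k-|J|)}<2^{r+1}\deg J.\tag{1}$$

A nonempty union of $q$-heavy sets is called *$q$-crowded*.

**Lemma 3.** *For $1\le q\le s$ and $1\le b\le r$, there are $O\bigl(s^{b+2-k}(s/q)^{2r}\bigr)$ $q$-crowded sets of size $b$.*

*Proof.* By (1), there are $O(s^2q^{j-k})$ heavy sets of size $j$, and $O(s^2/q)$ heavy sets in all. A crowded set of size $b$ is the union of one heavy set, of some size $j$, and at most $b-j$ further heavy sets. The count is therefore

$$O\Bigl(\sum_{j=1}^b s^2q^{j-k}(s^2/q)^{b-j}\Bigr).$$

Since $q\le s$, the term with $j=1$ is the largest. It equals $s^{b+2-k}(s/q)^{b+k-2}$. ∎

**Lemma 4.** *Given a list of sets, possibly with repetitions, we can find in polynomial time an ordering that protects the following fraction of its entries:*

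- *(i) $\Omega\bigl(s^{-2-\max(0,a-k)}\bigr)$, if all sets have size at most $a\le r$;*
- *(ii) $\Omega\bigl(s^{-\Delta-1}q^{-1}\bigr)$, if $\Delta\ge1$, $1\le q\le s$, and all sets are nonempty, of size at most $r$, and not $q$-crowded.*

*Proof.* In (i) put $q=s$, and in (ii) put $a=r$.

*Grouping the sets.* Give each listed set $S$ a core $A\subseteq S$ and an integer $\rho\le s$ as follows.

- If $S$ has an $s$-heavy subset, let $A$ be the union of all such subsets, and let $\rho=s$.
- If $S$ has no $1$-heavy subset, let $A=\emptyset$ and $\rho=1$.
- Otherwise, let $\rho\in[2,s]$ be least such that $S$ has no $\rho$-heavy subset, and let $A$ be a $(\rho-1)$-heavy subset of $S$.

In every case, all $\rho$-heavy subsets of $S$ lie in $A$. Group the entries by the pair $(A,\rho)$. Summing over the distinct pairs,

$$\sum_{(A,\rho)}\rho^{\,k-|A|}=O(s^2).\tag{2}$$

For the first case this is Lemma 3 with $q=s$. The second case contributes at most one. In the third case, $A$ determines $\rho$ as the least integer at which $A$ is not heavy. Applying (1) at $\rho-1$ gives $\rho^{k-|A|}=O(\deg A)$, and the degrees sum to $O(s^2)$.

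*Protecting one group.* Fix $(A,\rho)$ and let $\rho'=\min(\rho,q)$. Give label 0 to the variables of $A$. Independently give each other variable label 1 with probability $1/(2\rho)$, label 2 with probability $1/(2\rho')$, and label 3 otherwise. Order the variables by label, breaking ties arbitrarily.

Let $S$ belong to the group. If $\rho>q$, we are in case (ii), and we choose a *special* variable $v\in S$ that lies in no $q$-heavy subset of $S$. Here $A$ is a union of sets that are heavy at $s$ or at $\rho-1$, and hence at $q$, so $v\notin A$. If $\rho\le q$, there is no special variable.

Let $\mathcal E_S$ be the event that the special variable, if any, has label 2 and the rest of $S\setminus A$ has label 1. Then

$$\Pr[\mathcal E_S]\ge2^{-r}\rho^{|A|-a}\,\rho/\rho'.$$

Condition on $\mathcal E_S$. Call $F\in\mathcal F$ *bad* if $F\not\subseteq S$, the set $J=F\cap S$ is not contained in $A$, and no label in $F\setminus S$ exceeds the largest label in $J$. If no scope is bad, then $S$ is protected. This uses the fact that all variables outside $A$ have positive labels.

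If $J$ contains no special variable, then $F$ is bad with probability at most $\rho^{-|F\setminus J|}$, and $J$ is not $\rho$-heavy. If $J$ contains the special variable, the probability is at most $q^{-|F\setminus J|}$, and $J$ is not $q$-heavy. Summing over the at most $2^r$ sets $J$, the expected number of bad scopes is at most $1/2$. Hence

$$Z_S=\mathbf 1[\mathcal E_S]\,\bigl(1-\#\{\text{bad scopes}\}\bigr)$$

is at most the indicator that $S$ is protected. Its expectation is at least $1/w(A,\rho)$, where

$$w(A,\rho)=2^{r+1}\,\rho^{\,k-|A|}\cdot\rho^{\,a-k-1}\rho'.$$

Each $Z_S$ is a sum of polynomially many terms that depend on at most $2r$ labels each. So conditional expectations give, in polynomial time, an ordering that protects at least a fraction $1/w(A,\rho)$ of the group.

*Choosing the group.* Let $W$ be the sum of $w(A,\rho)$ over the groups. Some group contains at least a fraction $w(A,\rho)/W$ of the list. Trying all groups, we therefore protect a fraction $1/W$ of the list.

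In (i), $\rho^{a-k-1}\rho'=\rho^{a-k}\le s^{\max(0,a-k)}$. In (ii), $\rho^{a-k-1}\rho'\le s^{\Delta-1}q$. Both claims now follow from (2). ∎

**Theorem 3.** *Let the target have at most $m$ constraints, where $m\ge1$. ScanAcq converges in time polynomial in $n$ and $|D|$, using*

$$O\bigl(m\log n+m^{\Delta/2}(m+\log n)\bigr)$$

*queries. It never makes more than $|B|$ positive calls.*

*Proof.* At least one entry is protected in every iteration, so every positive call removes an item and a candidate. Negative calls also remove a candidate. There are thus at most $|B|$ iterations, each taking polynomial time. At the end $C_L$ implies all of $B'$, and convergence follows as in Theorem 1.

The negative calls cost $O(m\log n)$ queries by Lemma 1. To count the positive calls, we may assume $m=\max(1,|C_T|)$. Put $s=\lceil\sqrt m\rceil$, which is among the values tried in step 3. We apply Proposition 3 and Lemma 4 to each phase.

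If $\Delta=0$, every positive call removes a fraction $\Omega(s^{-2})$ of the items. Each phase starts with $O(n^r)$ items, so there are $O(m\log n)$ positive calls. From now on let $\Delta\ge1$.

*Phase 1.* The listed sets have size at most $r-2$, so a positive call removes a fraction $\Omega(s^{-\max(2,\Delta)})$ of the items. This gives $O((m+m^{\Delta/2})\log n)$ positive calls.

*Phase 2.* There are at most $rm$ known variables, and hence $O(s^{2r})$ patterns. The listed sets have size at most $r-1$, so a positive call removes a fraction $\Omega(s^{-\Delta-1})$. This gives $O(s^{\Delta+1}\log(s+1))=O(s^{\Delta+2})$ positive calls.

*Phase 3.* Let $u=O(s^{2r})$ be the current number of items. The list has at least $u/d^r$ entries. They are distinct, because the matched probes are restrictions of one assignment. Put

$$u_i=c\,s^{\Delta+2}4^{ri}$$

for a sufficiently large constant $c$. Then $u<u_i$ whenever $2^i>s$.

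Suppose that $u_i\le u<u_{i+1}$ with $i\ge0$, so that $2^i\le s$. Let $q=\lfloor s/2^i\rfloor\ge s/2^{i+1}$. By Lemma 3, only $O(s^{\Delta+2}4^{ri})$ sets of size at most $r$ are $q$-crowded. By the choice of $c$, they form at most half of the list. Lemma 4(ii), applied to the other sets, shows that a positive call removes a fraction $\Omega(2^i/s^{\Delta+2})$ of the items.

Since $u_{i+1}/u_i$ is constant, this range accounts for $O(s^{\Delta+2}2^{-i})$ positive calls. The sum over $i$ is $O(s^{\Delta+2})$. Once $u<u_0$, at most $u_0$ positive calls remain. So Phase 3 makes $O(m^{1+\Delta/2})$ positive calls in all. ∎

## 6 Discussion

We first show that Theorem 3 is tight for every range of arities. We then show that Theorem 2 gives sharper, and again tight, bounds for particular languages.

### 6.1 On the optimality of ScanAcq

**Proposition 4.** *Fix $2\le k\le r$ and $\varepsilon>0$, and let $\Delta=r-k$. Let $B$ consist of all Boolean constraints of arity $k$ or $r$ that forbid exactly one tuple. For large $n$ and $1\le m\le n^{2-\varepsilon}$,*

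$$\mathrm{OPT}_B(m)=\Theta\bigl(m\log n+m^{\Delta/2}(m+\log n)\bigr).$$

*Proof.* The upper bound is Theorem 3. We prove the three terms of the lower bound separately.

Consider the networks that forbid the all-ones tuple on $m$ scopes of size $r$. They have pairwise different solution sets, and there are at least $(\binom nr/m)^m$ of them. A binary decision tree that distinguishes them has average depth $\Omega(m\log n)$. This holds for each choice of an algorithm's random bits.

Next, let $g=\max(1,\lfloor\sqrt m/(4r)\rfloor)$. Take a set $Z$ of $k-2$ variables and $\Delta+2$ groups of $g$ variables, all disjoint. At least $n/2$ variables remain unused. For each pair $x,y$ in the same group, let $C$ forbid the all-ones tuple on $Z\cup\{x,y\}$. Then $|C|\le m$. An example accepted by $C$ that sets all of $Z$ to one has at most one variable equal to one in each group.

Choose one variable from each group. The constraint forbidding all ones on these variables and $Z$ is a rival of $C$, as setting all other variables to zero shows. No accepted example is rejected by two of these rivals. Hence $\tau(C)\ge g^{\Delta+2}$.

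Now choose one variable from each of the first $\Delta$ groups, and an ordered pair $(y,z)$ of unused variables. The constraint forbidding the tuple with ones on $Z$, the chosen variables and $y$, and zero on $z$, is again a rival. An accepted example can serve only one of the $g^\Delta$ choices from the groups.

For a fixed choice, every pair $(y,z)$ must receive the values $(1,0)$ in some example serving it. So distinct unused variables equal one in distinct subsets of these examples, which requires at least $\log_2(n/2)$ examples. Hence $\tau(C)\ge g^\Delta\log_2(n/2)$.

Since $g=\Theta(\sqrt m)$, Proposition 1 completes the proof. ∎

### 6.2 On the role of the language

The arities alone do not determine the complexity. For $r>k\ge2$, take the domain $\{0,\dots,r\}$. For $1\le i\le r$, let $N_i$ be the relation of arity $k$ that forbids only $(i,\dots,i)$. Let $M$ be the relation of arity $r$ that forbids only $(1,\dots,r)$.

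**Proposition 5.** *Let $B$ contain all constraints over $\{N_1,\dots,N_r,M\}$, and let $m=n$. Then $\mathrm{OPT}_B(m)=\Theta(m^{r/k})$, and PlanAcq attains this bound for a suitable constant $p$.*

*Proof.* For the lower bound, take $r$ disjoint groups of $g=\lfloor(m/r)^{1/k}\rfloor$ variables. Impose $N_i$ on every $k$-subset of group $i$. The $g^r$ constraints that apply $M$ to one variable from each group, in order, are rivals. An accepted example is rejected by at most $(k-1)^r$ of them. So $\tau_B(m)=\Omega(m^{r/k})$.

By Corollary 1 with $\varepsilon=r/k-1$, it remains to prove $\tau(C)=O(m^{r/k})$ for every normalized $C$ with $|C|\le m$.

We use the following observation. Let $B_e$ be the set of constraints with one given relation that reject an example $e$. Suppose that $\kappa_C(e)\subseteq B_e$, and put $h=|\kappa_C(e)|$. Then $O(1+h\log n)$ examples accepted by $C$ suffice for all rivals of $C$ in $B_e$.

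For $h=0$, use $e$ itself. Otherwise, apply Theorem 3 with $\Delta=0$ and Proposition 1 to the bias $B_e$ and the target $\kappa_C(e)$. From each resulting positive example, erase the variables on which it does not agree with $e$. Each relation forbids a single tuple, so the example is still rejected by the same members of $B_e$. It is now a restriction of $e$ accepted by $\kappa_C(e)$, and hence by $C$.

Applying the observation to the $r$ nonzero constant assignments handles all rivals with a relation $N_i$, using $O(m\log n)$ examples.

For $M$, colour the variables with $\chi=O(m^{1/k})$ colours so that no scope of $C$ of size $k$ is monochromatic. To obtain such a colouring, use $\lceil m^{1/k}\rceil$ random colours, which leaves at most $m^{1/k}$ monochromatic scopes of size $k$ in expectation. Then give a new colour to one variable of each.

For each sequence of colours $(\gamma_1,\dots,\gamma_r)$, consider examples that use only nonzero values, and give value $i$ only to variables of colour $\gamma_i$. They satisfy all the $N_i$-constraints of $C$. We want every $M$-constraint with this colour sequence to reject one of them.

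If the colours are distinct, one example suffices. For each of the $O(\chi^{r-1})$ other sequences, $O(\log n)$ examples suffice by a union bound. Indeed, choosing the permitted values at random violates a given such constraint with probability at least $r^{-r}$.

An $M$-constraint rejects only examples of its own colour sequence, and so it rejects $O(\log n)$ of them. Applying the observation to all these examples gives

$$\tau(C)=O(\chi^r+\chi^{r-1}\log n+m\log^2n)=O(m^{r/k}).\qquad∎$$

Thus every rational number greater than one is the exact exponent of some language, in analogy with the result of [10] for non-redundancy. For $k\ge3$, the exponent $r/k$ is strictly smaller than the exponent $1+\Delta/2$ given by the arities.

### 6.3 On the limitations of the results

PlanAcq is optimal up to a constant factor when the optimum is at least $mn^\varepsilon$. Below this range its additive term may dominate, and we do not know whether that term can be reduced to $O(m\log n)$.

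Like the bound of [1], our bounds count all target constraints, including redundant ones. On highly redundant targets the chain-length bound of [8] can be smaller. We have also assumed correct answers and $C_T\subseteq B$, and we have not evaluated the algorithms experimentally.

## 7 Conclusion

We have replaced the $O(|B|)$ term in the guarantee of MQuAcq by bounds that are optimal in two senses. For every fixed language, learning an unknown network costs at most a constant times the worst-case cost of proving convergence for a known one, plus $O(mn^\varepsilon)$ queries. For arities between $k$ and $r$ and $m\le n^{2-\varepsilon}$, the worst-case cost is $\Theta(m\log n+m^{(r-k)/2}(m+\log n))$, and a deterministic polynomial-time algorithm attains it. It remains open whether the first guarantee can also be achieved in polynomial time.
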